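# The Last Iterate of FedADMM: Sharp Rates under Partial Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedADMM is a federated primal-dual method in which a random subset of the clients works in each round. Its $O(1/K)$ guarantee concerns a randomly chosen iterate. On convex problems, classical ADMM attains this rate for the squared residual of its *last* iterate. We determine how much of that property survives partial participation. When $S$ of $n$ clients are sampled uniformly, we identify the worst-case exponent on convex quadratic problems to within $1/(2n)$. It is below one and solves an explicit integral equation. Over all convex problems and all proper samplings, the exact worst-case rate is $\Theta(K^{-1/2})$. The rate $O(1/K)$ holds if and only if every round involves all clients or none.

## 1 Introduction

In federated learning, a server and $n$ clients solve

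$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x)+g(x)\tag{1}$$

without pooling their data. Clients are often unavailable, so algorithms must tolerate *partial participation*. The primal-dual method FedPD [3] only allows rounds in which everybody or nobody communicates. Wang, Marella and Anderson [1] removed this restriction with FedADMM. They showed that it is equivalent to FedDR [2], and deduced an $O(1/K)$ rate for a random iterate whenever every client has a positive chance of being sampled.

They name convex constraints and model predictive control as next steps. In such applications one uses the current iterate. For convex problems and any penalty, the squared residual of the current ADMM iterate is $O(1/K)$ [5, 6]. We ask whether the guarantee for FedADMM can be strengthened in the same way.

Our main observation is that the multipliers can store sampling noise. A suitable problem releases this noise, through a cascade of stages, close to a prescribed round. Our contributions are:

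1. For uniform sampling of a fraction $p$ of the clients, the worst-case exponent on quadratic problems lies in $[\beta(p)-\frac1{2n},\,\beta(p)]$, with $\beta(p)<1$ given in Definition 2. This is exact in the many-client limit.
2. Over all proper samplings, the worst-case rate on convex problems is $\Theta(K^{-1/2})$. If all sampling probabilities are at least $\hat p$, the worst exponent is $\frac12+\Theta(1/\log(1/\hat p))$ as $\hat p\to0$.
3. The participation model of FedPD is the only one that keeps the rate $O(1/K)$.

### 1.1 Related Work

**ADMM and DRS:** Last-iterate rates for Douglas-Rachford splitting (DRS) rest on monotonicity of the residual [5, 6]. The slow examples in [6] use nearly parallel subspaces, on which DRS is a damped rotation. We use the same building block. Randomized block-coordinate DRS converges almost surely [7], and accelerated modifications are studied in [8]. The expected nonexpansiveness and the bound on the mean residual used below appear, for equal probabilities, in [9, Lemmas 4.1 and 4.5].

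**Stochastic last iterates:** Bounds for stochastic Krasnoselskii-Mann iterations are given in [10, 11]. With decaying steps and noise proportional to the residual, [11] obtains $O(K^{-1+\varepsilon})$. FedADMM has a constant step. For randomized Kaczmarz, [12] proves $O(K^{-1/2})$ and [13] improves the exponent beyond $3/4$. The induction in our Theorem 1 resembles that of [13], whose lower bound concerns a majorizing recursion. Our lower bounds hold for the algorithm itself.

## 2 Preliminaries and Problem Formulation

**Assumption 1.** The functions $f_i,g$ are proper, closed and convex, and $0\in\frac1n\sum_i\partial f_i(x^\star)+\partial g(x^\star)$ for some $x^\star$.

**Assumption 2.** The active sets $\mathcal S_k$ are independent copies of a *proper* sampling $\hat{\mathcal S}$, meaning that $p_i=\mathbb P(i\in\hat{\mathcal S})>0$ for all $i$.

Sums over $i$ run from $1$ to $n$. We write $\chi_i=\mathbf 1\{i\in\hat{\mathcal S}\}$, $\xi_i=\chi_i-p_i$, $\hat p=\min_ip_i$ and $\mu=\sum_i1/p_i$. On $(\mathbb R^d)^n$, the operators $X,P,\Xi$ multiply block $i$ by $\chi_i,p_i,\xi_i$ respectively. Besides the Euclidean norm we use $|y|^2=\sum_i\|y_i\|^2/p_i$ and $\|u\|_B^2=u^*Bu$. The indicator function of a set $U$ is $\iota_U$.

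**Definition 1.** A problem is *quadratic* if each of $f_i,g$ is a convex quadratic plus the indicator of an affine set. A sampling is *uniform* if it is a uniformly random set of a fixed size $S$ with $1\le S<n$; then $p=S/n$. It is *all-or-nothing* if $\hat{\mathcal S}\in\{\emptyset,[n]\}$ almost surely.

**Definition 2.** For $0\le s<1$ and $0<p<1$, put

$$M(s)=\sup_{\lambda>0}\int_0^1\lambda e^{-\lambda u}(1-u)^{-s}\,du,\qquad \rho=\frac{1-p}{2(2-p)}.$$

The function $M$ is finite, nondecreasing and log-convex, with $M(0)=1$ and $M(s)\to\infty$ as $s\to1$. Let $s_p$ be the unique solution of $\rho M(s)=1$, and set $\beta(p)=(1+s_p)/2$.

## 3 FedADMM as a Douglas-Rachford Algorithm

Fix any penalty $\eta>0$. In round $k$ of FedADMM, the server and the clients $i\in\mathcal S_k$ compute

$$\bar x^k=\operatorname{prox}_{g/\eta}\Big(\frac1n\sum_i(x_i^k+z_i^k/\eta)\Big),$$

$$x_i^{k+1}=\operatorname{prox}_{f_i/\eta}(\bar x^k-z_i^k/\eta),\qquad z_i^{k+1}=z_i^k+\eta(x_i^{k+1}-\bar x^k).$$

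The other clients keep their variables. Put $y_i=x_i-z_i/\eta$, and start from any $y^0$ with $x_i^0=\operatorname{prox}_{f_i/\eta}(y_i^0)$. A *cold start* has all $y_i^0$ equal. This is the state reached from the initialization of [1] after one full round. As in [1, Theorem 1],

$$y^{k+1}=y^k-X_kGy^k,\qquad (Gy)_i=x_i-\bar x.$$

Here $I-G$ is the DRS operator, so $G$ is firmly nonexpansive [4]:

$$\langle Gy-Gy',y-y'\rangle\ge\|Gy-Gy'\|^2.\tag{2}$$

By Assumption 1, $G$ has a zero $y^\star$. Since $-z_i\in\partial f_i(x_i)$ and $\frac1n\sum_i(z_i+\eta(Gy)_i)\in\partial g(\bar x)$, the residual $Gy$ measures both disagreement and stationarity.

**Definition 3.** Let $r_k^2=\mathbb E\sum_i\|x_i^k-\bar x^k\|^2$ and $R=|y^0-y^\star|$. For a given sampling, $\mathcal R_K$ is the supremum of $r_K^2/R^2$ over all dimensions, problems and starts. The supremum over quadratic problems is $\mathcal R_K^{\rm q}$.

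Expanding squares and using (2), two points updated with the same sample satisfy

$$\mathbb E|y^+-y'^+|^2\le|y-y'|^2-\|Gy-Gy'\|^2,\qquad \mathbb E|y^+-y|^2=\|Gy\|^2.\tag{3}$$

Taking $y'=y^\star$ gives $\sum_kr_k^2\le R^2$, which is the $O(1/K)$ rate for a random iterate. It also gives $r_{K+j}^2\le\mathcal R_K\,\mathbb E|y^j-y^\star|^2\le\mathcal R_KR^2$. Hence $\mathcal R_K$ is nonincreasing, and likewise $\mathcal R_K^{\rm q}$.

Next fix $j$. Let $Y^k,\tilde Y^k$, $k\ge j$, be runs started at $y^j,y^{j+1}$ and driven by the same fresh samples. Given $y^j$, they have the laws of $y^k,y^{k+1}$. By (3) and the triangle inequality,

$$\mathbb E|Y^k-\tilde Y^k|^2\le r_j^2,\qquad (r_{k+1}-r_k)^2\le\mathbb E\|GY^k-G\tilde Y^k\|^2,\qquad\sum_{k\ge j}(r_{k+1}-r_k)^2\le r_j^2.\tag{4}$$

Finally, comparing $r_K$ with the smallest of the last $W$ terms gives

$$r_K^2\le\frac2W\sum_{k=K-W+1}^Kr_k^2+2W\sum_{k=K-W}^{K-1}(r_{k+1}-r_k)^2.\tag{5}$$

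## 4 From FedADMM to a Tree of Oscillators

### 4.1 A reduced formulation

Let $\Omega\succ0$ be diagonal, and let $B_0,\dots,B_n\succeq0$ satisfy $B_1+\dots+B_n=I$. Put

$$B=B_0+\sum_iB_i/p_i,\qquad Q_0=\mu\Omega B_0\Omega,\qquad Q_i=\mu\Omega B_i\Omega/p_i.$$

Assume $\sigma:=\max_{i\ge1}\|Q_i\|\le\frac12$. The matrix $C_i=[\,Q_i^{1/2}\ \ (I-Q_i)^{1/2}\,]$ has orthonormal rows. With $x=(t,w)$ and $U_i=\ker C_i$, our instance is

$$f_i=\iota_{U_i},\qquad g(t,w)=\frac\eta{2n}t^\top Q_0t+\iota_{\{w=0\}}.\tag{6}$$

We take $y^\star=0$ and a cold start $y_i^0=(t^0,0)$ with $R^2=\mu\|t^0\|^2=1$.

The iterates have the form $\bar x=(\theta,0)$, $x_i=\operatorname{proj}_{U_i}(a_i,0)$ and $z_i=-\eta C_i^\top u_i$. Initially $a_i=t^0$ and $u_i=Q_i^{1/2}t^0$. An active client sets $a_i^+=\theta$ and $u_i^+=u_i+Q_i^{1/2}\theta$. The server solves

$$(nI+Q_0)\theta=\sum_i\big[(I-Q_i)a_i-Q_i^{1/2}u_i\big].$$

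Define $q=\sqrt\mu\,\Omega\theta$, and define $v$ by $\sqrt\mu\,\Omega v=\sum_iQ_i^{1/2}u_i$. Then FedADMM becomes

$$\sum_i(\theta-a_i)+\sqrt\mu\,\Omega(v+Bq)=e,\qquad a_i^+=a_i+\chi_i(\theta-a_i),\qquad v^+=v+\sum_i\frac{\chi_i}{p_i}B_iq,\tag{7}$$

where $e=\sum_iQ_i(\theta-a_i)$. Moreover,

$$\|x_i-\bar x\|^2=\|\theta-a_i\|_{I-Q_i}^2+\|\theta\|_{Q_i}^2,\qquad\sum_i\operatorname{dist}(\bar x,U_i)^2=\sum_i\|\theta\|_{Q_i}^2\ge\|q\|^2.\tag{8}$$

The *model* is system (7) with $e=0$, started from $a_i=t^0$, $v=0$.

**Lemma 1.** *With the same samples, $\sum_k\mathbb E\|q^k_{\rm FedADMM}-q^k_{\rm model}\|^2\le10\sigma$.*

*Proof.* Let $\mathcal E=\|v\|^2+\sum_i\|a_i\|^2/p_i$ and $\mathcal D=\|q\|_B^2+\sum_i\|\theta-a_i\|^2$. Cauchy-Schwarz gives $\|\sum_ic_iB_iq\|^2\le\sum_ic_i^2\|q\|_{B_i}^2$ for scalars $c_i$. So for any forcing $e$,

$$\begin{aligned}\mathbb E\mathcal E^+-\mathcal E&\le2\sum_i\langle\theta,\theta-a_i\rangle-\sum_i\|\theta-a_i\|^2+2\langle v,q\rangle+\|q\|_B^2\\&=-\mathcal D+2\langle\theta,e\rangle.\end{aligned}\tag{9}$$

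The difference of the two trajectories, marked by primes, solves (7) with the forcing of FedADMM. Its initial energy is at most $\sum_i\|t^0\|_{Q_i}^2/p_i\le\sigma$. Also,

$$2\langle\theta',e\rangle\le\tfrac12\mathcal D'+2\sigma\sum_i\|\theta-a_i\|^2\le\tfrac12\mathcal D'+4\sigma\|Gy\|^2.$$

Sum (9) and use $\sum_kr_k^2\le1$ and $B\succeq I$. ∎

For the *mean* dynamics of the model, replace $\chi_i$ by $p_i$. Put

$$b=\mu^{-1/2}\sum_ia_i/p_i,\qquad\varphi=\mu^{-1/2}\sum_i(\theta-a_i)/p_i,\qquad\zeta=v+\mathrm ib.$$

Then $v^+-v=q=\Omega(b+\varphi)$ and $b^+-b=-\Omega(v+Bq)$. This is a damped oscillator:

$$\zeta^+=(I-\mathrm i\Omega)\zeta+\Omega\varphi-\mathrm i\Omega Bq.\tag{10}$$

### 4.2 The tree

Each node of the tree will act as a clock. Noise emitted at a given clock reading starts a child that is tuned to the remaining time.

Fix $A>0$, an integer $N\ge0$, and $0<\delta<\delta'<1$. A node with *horizon* $\tau$ has parameters

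$$\Delta=\lceil A\sqrt\tau\,\rceil,\qquad m=\lfloor\tau/\Delta\rfloor,\qquad T=m\Delta.$$

It owns $m$ coordinates, on which $\Omega$ has entries $\omega_j=(Nm+j-\frac12)\pi/T$ for $1\le j\le m$. We use the orthonormal cosine basis

$$\psi_0(j)=m^{-1/2},\qquad\psi_l(j)=\sqrt{2/m}\,\cos\frac{\pi l(j-1/2)}m\quad(1\le l<m).$$

The *input* of the node is $\psi_0$. Its *ports* are the $\psi_l$ with $\delta\le1-l\Delta/\tau\le\delta'$.

The root has horizon $K$. A node with $\tau\le\sqrt K$ is a leaf. Every other node has children of horizon $\tau-l\Delta$ at each port $\psi_l$. Thus all horizons exceed $\delta\sqrt K$. We support $t^0=\mu^{-1/2}\sin(T\Omega)\psi_0$ on the root. Since $\cos(T\Omega)=0$, the model starts from $\zeta^0=e^{\mathrm iT\Omega}\psi_0$.

We connect the nodes in one of two ways.

**Simplex coupling,** for uniform sampling. Each port $\psi_l$ of a non-leaf has $n-1$ children. In the span of $\psi_l$ and their inputs, choose an orthonormal basis $\phi_1,\dots,\phi_n$ with $\langle\phi_i,\psi_l\rangle=n^{-1/2}$. Let $B_i=\phi_i\phi_i^\top$ on each such span and $B_i=I/n$ on the orthogonal complement of all of them. Set $B_0=0$, so that $B=I/p$. Put $V=(1-p)/p$.

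**Pair coupling,** for two clients with $p_1\le p_2$. Each port of a non-leaf has one child. Let $Z$ exchange each such port with its child's input and vanish on the orthogonal complement. Set

$$B_1=\tfrac12(\Psi+Z),\qquad B_2=\tfrac12(\Psi-Z),\qquad B_0=(1/p_1-1/p_2)B_2.$$

Here either $\Psi=I$, or $\Psi$ projects onto the span of all inputs and ports. In the second case we require $n\ge3$ and $p_n=1$, and set $B_n=I-\Psi$. The other $B_i$ vanish. Thus $B=\Psi/p_1+I-\Psi$. Put $V=\frac14\mathbb E(\chi_1/p_1-\chi_2/p_2)^2$.

In both cases $B$ is block diagonal, so the mean dynamics treats the nodes separately. The block of $\sum_i(\xi_i/p_i)B_i$ from a parent to a child at port $l$ is $\alpha\,\psi_0\psi_l^\top$ for a random scalar $\alpha$. Over the children at one port, $\sum\mathbb E\alpha^2=V$. For the simplex coupling this uses $\sum_i\xi_i=0$.

The *response* $(q^k)_{k\ge0}$ of a non-root node is its mean trajectory from $a_i=0$, $v=\psi_0$. The response of the root is its mean trajectory from the initial state, with time counted from round $T$. For $s\in(0,1)$ and $c_1>0$, consider the conditions

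$$V\sum_{\text{ports }l}\Big(1-\frac{l\Delta}\tau\Big)^{-s}\sum_{\substack{k\ge0\\|k-l\Delta|\le(N+1)\Delta}}\langle\psi_l,q^k\rangle^2\ge1,\qquad\sum_{k<T}\|q^k\|^2\ge c_1.\tag{11}$$

At the root we only ask for $c_1$ in place of $1$.

**Proposition 1.** *There are $c,C>0$, depending only on $A,N,c_1$ and a lower bound for $1-\delta'$, with the following property. If (11) holds at every node and*

$$K^{(1-s)/2}\ge C\mu^2/\delta^3,\tag{12}$$

*then $\mathcal R_K^{\rm q}\ge c\,\delta^sK^{-(1+s)/2}$.*

*Proof.* One step of the model is $\mathcal A+\mathcal N_k$, where $\mathcal A$ is the mean map and the $\mathcal N_k$ are independent and centered. Expand the product of these steps. Terms with different sets of noise times are orthogonal in $L^2$, also after any fixed linear map is applied.

The map $\mathcal A$ preserves nodes, and $\mathcal N_k$ increases depth only by passing from a parent to a child. So a term with exactly $h$ noise factors reaches a leaf of depth $h$ only along the direct path. Noise at response time $k$ starts a child at $a_i=0$, $v=\psi_0$, multiplied by $\alpha\langle\psi_l,q^k\rangle$.

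Keep only these terms, with response times in the ranges of (11). Horizons decrease geometrically along a path, so the $\Delta$'s on a path sum to $O(\sqrt K)$. All retained terms therefore fall in a window $\mathcal I$ of $O(\sqrt K)$ rounds around $T_{\rm root}+K$, and $\mathcal I\subset[K,3K]$.

Give the root weight $1$. Give a child its parent's weight times $\mathbb E\alpha^2\sum_k\langle\psi_l,q^k\rangle^2$, with $k$ in the retained range. By (11), replacing a non-root node by its children does not decrease $\sum\text{weight}\cdot\tau^{-s}$. The leaves thus have total weight at least $c_1K^{-s}(\delta\sqrt K)^s$, and

$$\sum_{k\in\mathcal I}\mathbb E\|q_{\rm model}^k\|^2\ge c_1^2\,\delta^sK^{-s/2}.$$

On the other hand, $\sigma\le\mu^2\|\Omega\|^2=O(\mu^2/(\delta\sqrt K))$. By (12), $\sigma\le\frac12$ and $10\sigma$ is at most a quarter of this lower bound. By Lemma 1, FedADMM satisfies the same bound up to a factor $4$. Choose the best $k\in\mathcal I$, then use (8) and the monotonicity of $\mathcal R_K^{\rm q}$. ∎

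### 4.3 Tuning the nodes

**Lemma 2.** *For uniform sampling, let $\rho M(s)>1$. With the simplex coupling, there are $A,N,\delta,\delta',c_1$ for which (11) holds for all large $K$.*

*Proof.* Choose $\lambda$ and $\delta$ with

$$\rho\int_{2\delta}^{1-2\delta}\lambda e^{-\lambda u}(1-u)^{-s}\,du>1.$$

Put $\delta'=1-\delta$ and $A=N\pi\sqrt{(2-p)/(p\lambda)}$. Below, $o(1)$ is uniform over nodes and vanishes when first $K\to\infty$ and then $N\to\infty$.

Here $\varphi=(b^+-b)/p$ and $Bq=(v^+-v)/p$. So (10) multiplies coordinate $j$ by

$$1-\frac{\mathrm i\omega_j}{1+\mathrm i\omega_j/p}=\exp\Big(-\mathrm i\omega_j-\frac{2-p}{2p}\omega_j^2+O(\omega_j^3)\Big).$$

All frequencies lie in $[\omega,(1+1/N)\omega]$, where $\omega=N\pi/\Delta$ satisfies $\frac{2-p}p\omega^2=(1+o(1))\lambda/\tau$. Hence, in norm and for $k\le T$,

$$q^k=-\omega e^{-\lambda k/(2\tau)}\sin(k\Omega)\psi_0+o(\omega).$$

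At the root there is an additional factor $e^{-\lambda/2}$.

Let $2\delta\le k/\tau\le1-2\delta$. Summing geometric series gives

$$\Big|\|\sin(k\Omega)\psi_0\|^2-\tfrac12\Big|\le\frac1{2m\sin(\pi k/T)}=o(1),\qquad|\psi_l^\top e^{\mathrm ik\Omega}\psi_0|\le\frac{\sqrt2}{|l-k/\Delta|}.$$

The second bound uses $\sin(x+x')\ge|\sin(x-x')|\ge\frac2\pi|x-x'|$ for $x,x'\in[0,\pi/2]$. It shows that the indices with $|l-k/\Delta|>N$ carry at most $8/N$ of the squared norm. The remaining indices are ports, and $l\Delta/\tau=k/\tau+o(1)$ for each of them.

Since $V\omega^2/2=(1+o(1))\rho\lambda/\tau$, round $k$ contributes at least

$$\tau^{-1}\big[\rho\lambda e^{-\lambda k/\tau}(1-k/\tau)^{-s}-o(1)\big]$$

to the first sum in (11). Summing over $k$ proves the first condition for a large fixed $N$. The second follows because $\|q^k\|^2$ is of order $1/\tau$ on this range. ∎

**Lemma 3.** *Use the pair coupling. Suppose $\Gamma\ge\mu^{-1}\sum_ip_i^{-2}$, and that the block of $B$ at each node has trace at most $\Gamma m$. Take $N=0$ and $A=110\sqrt\Gamma$. If $\delta'\ge2\delta$ and*

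$$V\int_\delta^{\delta'}u^{-s}\,du\ge5\cdot10^4\,\Gamma,\tag{13}$$

*then (11) holds with $c_1=1/(5A^2)$, provided (12) holds with $C$ large in terms of $\Gamma$.*

*Proof.* By Jensen's inequality, (9) also holds for the mean dynamics. The initial energy is $1$, so

$$\|\zeta^k\|\le1,\qquad\sum_k\|\varphi^k\|^2\le\Gamma,\qquad\sum_k\|q^k\|_B^2\le1.$$

Put $\omega=\pi/\Delta\ge\|\Omega\|$. Unroll (10) around $e^{-\mathrm i\Omega}$, using $\|I-\mathrm i\Omega-e^{-\mathrm i\Omega}\|\le\omega^2/2$ and Cauchy-Schwarz. For $k\le2T$,

$$|\psi_l^\top(\zeta^k-e^{-\mathrm ik\Omega}\zeta^0)|\le T\omega^2+\omega\sqrt{2T\Gamma}+\Big(\sum_{h=0}^{2T-1}\|\Omega e^{-\mathrm ih\Omega}\psi_l\|_B^2\Big)^{1/2}.$$

The frequencies differ by multiples of $\pi/T$, so the last sum equals $2T\sum_jB_{jj}\omega_j^2\psi_l(j)^2\le4T\omega^2\Gamma$. As $\Gamma\ge1$ and $T\omega^2\Gamma\le(\pi/110)^2$, the right side is below $1/10$.

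Now $\cos(l\Delta\Omega)\psi_0=\psi_l/\sqrt2$ for $1\le l<m$. Between response times $(l-1)\Delta$ and $l\Delta$, the coordinate $\langle\psi_l,v\rangle$ therefore rises by at least $1/\sqrt2-1/5>1/2$. This includes the root. The increments of $v$ are the $q^k$, so

$$\sum_{(l-1)\Delta\le k<l\Delta}\langle\psi_l,q^k\rangle^2\ge\frac1{4\Delta}.$$

Summing over $l$ gives the second condition in (11). The first sum in (11) is at least $V\tau/(4\Delta^2)\ge V/(49000\,\Gamma)$ times a Riemann sum for the integral in (13). By (12), its mesh $\Delta/\tau$ is at most $2A\delta/\sqrt C$. For large $C$ the Riemann sum is within one percent of the integral, which suffices. ∎

## 5 Theoretical Analysis

### 5.1 Uniform sampling

We first explain the constant $\rho$. On subspace problems, a mean step lowers $\|y\|^2$ by $p(2-p)\|Gy\|^2$, and the noise returns $p(1-p)\|Gy\|^2$. The ratio is $2\rho$. The next lemma will show that consensus averaging destroys almost half of the returned noise.

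For a quadratic problem, translate $y^\star$ to $0$. Then $G=\frac12(I-R_gR_f)$, where $R_f,R_g$ are symmetric contractions. The matrix $R_f$ is block diagonal over clients. Also $R_g=2\Pi\otimes J-I$, where $\Pi=\mathbf 1\mathbf 1^\top/n$ and $J$ is the linear part of $\operatorname{prox}_{g/\eta}$. Put $\kappa=(1-p)/(n-p)\le1/n$.

**Lemma 4.** *For every $\varepsilon>0$ there are $\ell$ and $C_\varepsilon$, depending only on $n,S,\varepsilon$, with the following property. If $\Phi$ is the product of $\ell$ rounds independent of $\Xi$, then for all $u$,*

$$\mathbb E\|\Phi\Xi u\|^2\le p(1-p)\Big[\frac{1+\kappa}2\|u\|^2-\frac{1-\kappa}2\langle R_fu,u\rangle\Big]+\varepsilon\|u\|^2+C_\varepsilon\|Gu\|^2.$$

*Proof.* Let $\|u\|=1$, and let $\approx$ denote equality up to $C(n,\ell)\|Gu\|^{1/2}$. A symmetric contraction $O$ satisfies $\|(I-O^2)y\|^2\le\|y\|^2-\|Oy\|^2$. Since $R_gR_fu\approx u$, this gives $R_f^2u\approx u$ and $R_gu\approx R_g^2R_fu\approx R_fu$.

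Split $u=u'+u''$, where $u'=\frac12(u+R_gu)=\mathbf 1\otimes x$. Then

$$R_fu'\approx R_gu'\approx u',\qquad R_fu''\approx-u'',$$

$$\|u'\|^2\approx\tfrac12(1+\langle R_fu,u\rangle),\qquad\|u''\|^2\approx\tfrac12(1-\langle R_fu,u\rangle).$$

For bounded $c\in\mathbb R^n$, both $G$ and $G^\top$ therefore map $c\otimes x$ approximately to $(I-\Pi)c\otimes x$. Hence $\Phi^\top\Phi\Xi u'$ is approximately of the form $c\otimes x$, and is approximately fixed by $R_f$. Since $R_f\Xi u''\approx-\Xi u''$, we get $\langle\Phi\Xi u',\Phi\Xi u''\rangle\approx0$. By (3), $\mathbb E\|\Phi\Xi u''\|^2\le p(1-p)\|u''\|^2$.

On $\Xi u'=\xi\otimes x$, each round acts approximately by $c^+=c-\operatorname{diag}(\chi)c_\perp$, where $c_\perp=(I-\Pi)c$. Using $\mathbb E\langle\chi,c_\perp\rangle^2=\frac n{n-1}p(1-p)\|c_\perp\|^2$, we find

$$\mathbb E\|c^+\|^2=\|c\|^2-p\|c_\perp\|^2,\qquad\mathbb E\|c_\perp^+\|^2=\Big(1-\frac{p(n-p)}{n-1}\Big)\|c_\perp\|^2.$$

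Starting from $c=c_\perp=\xi$, the surviving fraction of $\mathbb E\|c\|^2$ tends to $1-\frac{n-1}{n-p}=\kappa$. Also $\mathbb E\|\Xi u'\|^2=p(1-p)\|u'\|^2$. Take $\ell$ large, add the two contributions, and apply Young's inequality to the error $C\|Gu\|^{1/2}$. ∎

**Theorem 1 (Exponent under uniform sampling).** *For uniform sampling and every $\varepsilon>0$, there are $c,C>0$, independent of $K\ge1$, such that*

$$c\,K^{-\beta(p)-\varepsilon}\ \le\ \mathcal R_K^{\rm q}\ \le\ C\,K^{-\beta(p)+1/(2n)}.$$

*More precisely, $\mathcal R_K^{\rm q}=O(K^{-(1+s)/2})$ whenever $(1+\kappa)\rho M(s)<1$.*

*Proof.* The lower bound follows from Lemma 2 and Proposition 1 with $s$ slightly above $s_p$.

For $s=(1-1/n)s_p$, log-convexity and $\rho<1/4$ give $(1+\kappa)\rho M(s)\le(1+1/n)4^{-1/n}<1$. So it remains to prove the last statement. Constants below do not depend on the problem.

*Step 1: the mean trajectory.* Let $\|y\|=1$ and $u_k=G(I-pG)^ky$. By the unitary dilation theorem [14], there is a probability measure on the unit circle such that $\|\phi(R_gR_f)y\|^2\le\int|\phi|^2$ for all polynomials $\phi$. If $|z|=1$ and $\gamma=(1-z)/2$, then $|1-p\gamma|^2=1-p(2-p)|\gamma|^2$. Hence, for some probability measure $\nu$ on $[0,1]$,

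$$p(2-p)\|u_k\|^2\le\int\lambda(1-\lambda)^k\,d\nu(\lambda).\tag{14}$$

In particular,

$$\|u_k\|^2\le\frac C{k+1},\qquad\sum_k\|u_k\|^2\le C,\qquad\sum_{k\ge j}\|Gu_k\|^2\le C\|u_j\|^2.$$

Since $R_fG$ is symmetric, $\langle R_fu_k,u_k\rangle=\langle R_fy,G^2(I-pG)^{2k}y\rangle$. This telescopes:

$$\Big|\sum_{k\ge j}\langle R_fu_k,u_k\rangle\Big|=\frac1p\big|\langle R_fy,(2I-pG)^{-1}u_{2j}\rangle\big|\le\frac C{\sqrt j}.\tag{15}$$

*Step 2: the residual in a window.* Fix $W\ge1$. Let $H_\tau(y)$ be the sum of $\mathbb E\|Gy^k\|^2$ over $\max(0,\tau-W)\le k<\tau$, for the run started at $y$. This is a quadratic form of norm at most $1/p$. We show by induction that, for a large constant $\Lambda$,

$$\|H_\tau\|\le h_\tau:=p^{-1}(\Lambda W/\tau)^s.\tag{16}$$

This is clear for $\tau\le\Lambda W$. For larger $\tau$, separating mean and noise in each round gives

$$H_\tau(y)=\sum_{k=\tau-W}^{\tau-1}\|u_k\|^2+\sum_{k=0}^{\tau-2}\mathbb EH_{\tau-1-k}(\Xi u_k).$$

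The first sum is at most $Ch_\tau/\Lambda$. Split the second at a fixed $k_0$ and at $(1-\delta)\tau$. Below, $o(1)$ refers to $\Lambda\to\infty$.

- The terms with $k\ge(1-\delta)\tau$ total at most $C\tau^{-1}\sum_{1\le j\le\delta\tau}h_j\le C\delta^{1-s}h_\tau$.
- A term with $k<k_0$ is at most $(1+o(1))h_\tau\,p(1-p)\|u_k\|^2$.
- A middle term equals $\mathbb EH_{\tau-1-k-\ell}(\Phi\Xi u_k)$. It is at most $(1+o(1))h_\tau(1-k/\tau)^{-s}\,\mathbb E\|\Phi\Xi u_k\|^2$.

Apply Lemma 4 to the middle terms. Their weights $(1-k/\tau)^{-s}$ are monotone and at most $\delta^{-s}$. By (15) and summation by parts, everything except the term with $\frac{1+\kappa}2\|u_k\|^2$ contributes at most

$$C\delta^{-s}\big(k_0^{-1/2}+\varepsilon+C_\varepsilon/k_0\big)h_\tau.$$

By (14), what remains of the early and middle terms is at most $(1+o(1))h_\tau$ times the $\nu$-average of

$$2\rho\sum_{k<k_0}\lambda(1-\lambda)^k+(1+\kappa)\rho\sum_{k_0\le k<(1-\delta)\tau}\lambda(1-\lambda)^k(1-k/\tau)^{-s}.$$

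The first sum equals $1-(1-\lambda)^{k_0}$. In the second, shift $k$ by $k_0$ and write the geometric variable as the integer part of an exponential one. This bounds it by $(1+o(1))(1-\lambda)^{k_0}M(s)$, uniformly in $\lambda$. The display is therefore at most $\max\{2\rho,(1+\kappa)\rho M(s)\}+o(1)$, and this maximum is below $1$. Choosing $\delta,\varepsilon,k_0,\Lambda$ in that order proves (16).

*Step 3: the last iterate.* For large $K$, take $W=\lceil\sqrt K\,\rceil$ and $j\le K/2$ with $r_j^2\le2R^2/K$. By (16), the first sum in (5) is at most $C(W/K)^sR^2$. By (4) and linearity, the second is at most

$$\mathbb EH_{K-j}(y^{j+1}-y^j)\le C(W/K)^sR^2/K.$$

Thus $r_K^2\le CK^{-(1+s)/2}R^2$. ∎

**Remark 1.** The experiments in [1] sample $10$ of $30$ clients. Numerically, the precise form of Theorem 1 places the exponent for this sampling between $0.958$ and $0.960$.

### 5.2 General proper samplings

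Unequal probabilities can cost much more. Let $\hat{\mathcal S}_D$ choose one of the first $D$ clients uniformly at random, together with $D^3$ further clients that are always active. This sampling has fixed size and $\hat p=1/D$.

**Theorem 2 (Worst proper sampling).** *There are absolute constants $c,C,D_0>0$ such that:*

*(a) For every proper sampling and $K\ge1$,*

$$\mathcal R_K\le\frac3{\sqrt{K+1}}\qquad\text{and}\qquad\mathcal R_K\le C\,K^{-\frac12-\frac1{8\ln(12/\hat p)}}.$$

*(b) For $\hat{\mathcal S}_D$ with $D\ge D_0$ and $K\ge D^{40}$,*

$$\mathcal R_K^{\rm q}\ge c\,K^{-\frac12-\frac7{\ln D}}.$$

*Proof.* (a) Choose $j\le K$ with $r_j^2\le R^2/(K+1)$. By (4) and Cauchy-Schwarz,

$$r_K^2=r_j^2+\sum_{k=j}^{K-1}(r_{k+1}-r_k)(r_{k+1}+r_k)\le r_j^2+2Rr_j.$$

This is the first bound.

For the second, fix any $j$ and let $\mathbb E_j$ denote conditioning on $y^j$. For $k\ge j$, put $m^k=\mathbb E_jGy^k$ and $\mathcal V_k=\mathbb E|y^k-\mathbb E_jy^k|^2$. Applying (2) to two conditionally independent copies of $y^k$ gives

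$$\mathbb E\langle y^k-\mathbb E_jy^k,\,Gy^k-m^k\rangle\ge r_k^2-\mathbb E\|m^k\|^2.$$

Expanding one step then yields

$$\mathcal V_{k+1}\le\mathcal V_k-r_k^2+2\,\mathbb E\|m^k\|^2,\qquad\mathcal V_j=0.\tag{17}$$

By Jensen's inequality, $\mathbb E\|m^k\|^2\le r_k^2$. Since $Pm^k=\mathbb E_j(Y^k-\tilde Y^k)$, (4) also gives $\mathbb E\|m^k\|^2\le r_j^2/\hat p$.

Let $\Sigma(\tau)=\sum_{k=K-\tau+1}^Kr_k^2$ and $j=K-\tau+1$. Sum (17) from $j$ to $K$, using the second estimate for the last $W\le\tau$ terms and the first for the others. We obtain

$$\Sigma(W)\le\tfrac12\Sigma(\tau)+Wr_j^2/\hat p.$$

Let $a=\lceil10/\hat p\rceil+1\le12/\hat p$. If $aW\le K$, some $\tau\in(W,aW]$ has $r_j^2\le\Sigma(aW)/((a-1)W)$. Hence $\Sigma(W)\le0.6\,\Sigma(aW)$. Iterating gives

$$\Sigma(W)\le2(W/K)^sR^2,\qquad s=\frac1{2\ln(12/\hat p)}.$$

By (4), the second sum in (5) is at most $2R^2/K$ when $W\le K/2$. Taking $W$ of order $K^{(1-s)/(2-s)}$ gives $r_K^2\le CK^{-1/(2-s)}R^2$. Finally, $1/(2-s)\ge\frac12+\frac s4$.

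(b) Use the pair coupling with $\Psi$ the projector onto inputs and ports. Take

$$\delta=\frac1{2D},\qquad\delta'=\frac1D,\qquad s=\frac{13}{\ln D}\le\frac12.$$

Here $V=D/2$, $\mu=D^2+D^3$ and $\sum_ip_i^{-2}=2D^3$. Condition (12) follows from $K\ge D^{40}$ once $D_0$ is large. At each node, $\Psi$ has rank at most $2+\tau/(2D\Delta)\le m/D$, so $B$ has trace at most $2m$. We may thus take $\Gamma=2$.

The left side of (13) is at least $D^s/4=e^{13}/4>10^5$. Lemma 3 and Proposition 1 now apply with absolute constants, and $\delta^s\ge e^{-13}/2$. ∎

**Corollary 1.** *The supremum of $\mathcal R_K$ over all $n$ and all proper samplings is $\Theta(K^{-1/2})$. Linear feasibility problems and samplings of fixed size attain this order.*

*Proof.* Take $D=\lfloor K^{1/40}\rfloor$ in Theorem 2(b). Then $K^{-7/\ln D}$ is bounded below. Since $p_1=p_2$, we have $Q_0=0$ in (6). ∎

**Theorem 3 (When the ADMM rate survives).** *An all-or-nothing sampling has $\mathcal R_K\le1/(K+1)$. For every other proper sampling there are $c>0$ and $\beta<1$ with $\mathcal R_K^{\rm q}\ge cK^{-\beta}$ for all $K\ge1$.*

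*Proof.* Under all-or-nothing sampling with probability $p$, the point $y^K$ is the DRS iterate with index $j\sim\operatorname{Bin}(K,p)$. DRS is nonexpansive, so its residuals are nonincreasing, and their squares sum to at most $\|y^0-y^\star\|^2=pR^2$. Hence

$$r_K^2\le pR^2\,\mathbb E\frac1{j+1}\le\frac{R^2}{K+1}.$$

Otherwise, some two clients are not always selected together. Label them so that $p_1\le p_2$, and use the pair coupling with $\Psi=I$, $\Gamma=1/\hat p$ and $\delta'=\frac12$. Since $V>0$, condition (13) holds for $s$ close to $1$ and $\delta$ small. Apply Lemma 3 and Proposition 1. Monotonicity covers small $K$. ∎

**Remark 2.** By the proof of Proposition 1, each lower bound also holds from a cold start, at some round in $[K,3K]$ for large $K$. There it holds for the constraint violation $\mathbb E\sum_i\operatorname{dist}(\bar x^k,U_i)^2$ of the server's model.

**Remark 3.** The hard instance and its dimension depend on $K$, and we have not optimized constants. Replacing $\iota_{U_i}$ by $\frac L2\operatorname{dist}(\cdot,U_i)^2$ with $L$ large gives the same lower bounds for smooth client losses, by continuity. These instances have $L\gg\eta$. They do not contradict [1, Theorem 2], which concerns a random iterate and requires $\eta>2L$.

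## 6 Conclusion

On convex problems, the guarantee for FedADMM extends to the last iterate at rate $O(K^{-1/2})$, and no better rate holds for all proper samplings. Every sampling other than all-or-nothing loses a power of $K$ relative to ADMM. For uniform sampling and quadratic problems, the exponent tends to $\beta(p)$ as the number of clients grows. Its exact value for finite $n$, and for general convex problems under a fixed sampling, remains open.
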